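# Majority Depth with a Tie Rule Characterizes Every Probability Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majority depth of a point in $\mathbb R^p$ is the probability that it lies on the heavier side of the hyperplane through $p$ random observations. It is affine invariant and needs no moments. We compute it in the affine span of the support, and let a hyperplane with equally heavy sides count only for its own points. With these conventions, we show that the depth function determines every Borel probability distribution, whether empirical, discrete, singular, continuous or mixed. This fails if such a hyperplane counts for both sides. We also prove that a distribution which is not concentrated on a hyperplane is determined by the law of the hyperplane through $p$ random observations. The main tool is a Brunn–Minkowski inequality for random hyperplanes that requires no densities.

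*AMS subject classifications:* 62H05, 60D05, 52A40.

*Key words and phrases:* characterization, elemental fit, integral current, majority depth, matroid.

## 1. INTRODUCTION

Consider a Borel probability distribution $P$ on $\mathbb R^p$, and suppose at first that it is not concentrated on a hyperplane. Draw $p$ independent observations from $P$, and condition on their being affinely independent. They span a random hyperplane $H$, called the *elemental hyperplane*.

If one of the two open halfspaces bounded by $H$ has larger probability than the other, its closure is the *major side* $A(H)$. Otherwise we call $H$ *balanced* and put $A(H)=H$. In both cases, $A(H)$ is the intersection of those closed sides of $H$ that are at least as heavy as their opposite. The *majority depth* of $\theta\in\mathbb R^p$ is

$$mdepth(\theta;P)=\Pr\{\theta\in A(H)\}.\tag{1.1}$$

If the support of $P$ spans a proper affine subspace, we apply (1.1) inside that subspace and give depth zero to all other points. The depth function of a point mass is the indicator of its location.

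This notion is due to Singh (1991) and Liu and Singh (1993), who count $\theta$ whenever it lies in a closed side of $H$ with probability at least $1/2$. The treatment of ties and of mass on $H$ in (1.1) is ours. The two versions coincide when no hyperplane has positive probability (Corollary 1).

Majority depth is affine invariant. For a data set of $n$ points in general position, it is the fraction of the $\binom np$ elemental hyperplanes whose major side contains $\theta$. For $p=1$ and a continuous cdf $F$ it becomes

$$mdepth(\theta;P)=\tfrac12+\min\{F(\theta),\,1-F(\theta)\}.\tag{1.2}$$

Like halfspace depth, it is therefore an affine invariant extension of the univariate cdf. Struyf and Rousseeuw (1999) asked whether halfspace depth retains all information, as the cdf does, and proved this for empirical distributions. For majority depth we obtain it for all distributions.

**THEOREM 1.** *Let $P$ and $Q$ be Borel probability distributions on $\mathbb R^p$, and define majority depth with the conventions above. If $mdepth(\theta;P)=mdepth(\theta;Q)$ for all $\theta\in\mathbb R^p$, then $P=Q$.*

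Halfspace depth also determines distributions with finite support (Koshevoy 2002) or smooth contours (Kong and Zuo 2010), but not all distributions (Nagy 2021). There are characterization theorems for zonoid depth (Koshevoy and Mosler 1997) and Oja depth (Koshevoy 2003), both of which need first moments. The spatial distribution function determines every distribution (Koltchinskii 1997), but it is not affine equivariant.

The closest earlier argument is the one based on lift zonoids. Weighting each elemental hyperplane by the volume spanned by the lifted observations gives the surface area measure of the lift zonoid. That measure determines the zonoid by the classical uniqueness theorem of Minkowski and Aleksandrov (see Schneider 2014). We borrow the plan of Minkowski's proof, namely a concavity inequality followed by its equality case.

In (1.1) there are no weights, and so there is no single convex body to work with. Intersection densities of smoothly distributed hyperplanes are known to be volumes of local zonoids (Matheron 1975; Schneider 2003). We construct a substitute for these zonoids for arbitrary measures. Two further difficulties do not arise for densities: mass may lie on countably many affine subspaces, and balanced hyperplanes may have positive probability while being largely invisible to the depth function.

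We work projectively. Let $V$ be a real vector space of dimension $p+1\geq2$. A *point* is a one-dimensional subspace. A *flat* is any linear subspace, including $0$ and $V$, identified with its set of points. From now on $\dim$ denotes linear dimension, and $x\in\mathbb R^p$ is represented by $\hat x=(1,x)$. A *measure* is a finite Borel measure on the set of points. It is *full* if it is not concentrated on a hyperplane.

We write $\pi(\mu_1,\dots,\mu_p)$ for the image of $\mu_1\otimes\dots\otimes\mu_p$, restricted to linearly independent tuples, under the map sending a tuple to its span. Put $\pi_\mu=\pi(\mu,\dots,\mu)$. A flat of mass zero is *null*, and $\pi^0_\mu$ is the restriction of $\pi_\mu$ to the $\mu$-null hyperplanes. We write $P\approx Q$ if $P$ and $Q$ agree on all flats. They then agree on the $\sigma$-field generated by the flats. Finally, the *projection* $\mu_z$ of $\mu$ from a point $z$ is the image in $V/z$ of $\mu$ restricted to the complement of $z$.

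Section 2 recovers a measure from a nonzero $\pi^0_\mu$ when the masses of flats are known. Section 3 recovers these masses, deals with balanced hyperplanes, and proves Theorem 1. It ends with an example showing that the tie rule matters. Section 4 shows that the law of $H$ itself characterizes a full distribution, and applies this to regression.

## 2. PROOF FOR HYPERPLANES THAT CARRY NO MASS

Fix a measure $\mu$. A flat $F$ is a *carrier* if $\mu(F\setminus F')>0$ for every flat $F'\subsetneq F$. In particular, $0$ is a carrier.

For a flat $L$, let $c(L)$ be the smallest flat $F\subset L$ with $\mu(L\setminus F)=0$. Then $c(L)$ is a carrier, and it contains every carrier inside $L$. The flat $L$ is null iff $c(L)=0$. These notions depend only on the masses of flats.

**LEMMA 1.** (i) *Every carrier of dimension $r$ is spanned by a set of $r$-tuples of positive measure. There are at most countably many carriers.*

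(ii) *Fix a flat $G$. Almost every independent $j$-tuple, with span $L$, has the following properties. If $G\subset L$ then $G\subset c(L)$. Moreover, $c(L)$ is spanned by those points of the tuple that lie in it.*

*Proof.* For (i), choose points of the carrier successively, each outside the span of the preceding ones. Every choice has positive measure. Different carriers give disjoint sets of tuples, which yields countability. It follows that $c(L)$ is a Borel function of $L$.

For (ii), fix a vector $e\ne0$, and let $L_i$ be spanned by $e$ and the points $z_l$ with $l\neq i$. Since $L_i$ does not depend on $z_i$, almost every tuple has $z_i\notin L_i\setminus c(L_i)$. If $e\in L$ and $z_i$ occurs in the expansion of $e$, then $L_i=L$, so $z_i\in c(L)$. Thus $e$ lies in the span of those $z_i$ that belong to $c(L)$. Apply this to a basis of $G$ and to a basis of each carrier. ∎

**LEMMA 2.** *If $P\approx Q$, then $\pi_P^0$ and $\pi_Q^0$ have the same total mass.*

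*Proof.* Fix $p-1$ independent points with span $\Lambda$. A point $z\notin\Lambda$ completes them to a null hyperplane iff no nonzero carrier $G$ lies in $\Lambda+z$. The set $\{z\notin\Lambda;\ G\subset\Lambda+z\}$ is empty, or $\Lambda^c$, or $(\Lambda+G)\setminus\Lambda$. So the admissible points form a set in the $\sigma$-field generated by the flats. We may therefore replace $P$ by $Q$ in one factor at a time. ∎

The next lemma is the main inequality. It resembles the mixed Monge–Ampère inequality of Dinew (2009). Taking limits of graphs as currents is the method of Giaquinta, Modica and Souček (1998).

We use the compactness theorem of Federer and Fleming (1960) in the following form. Suppose that compact oriented $p$-dimensional submanifolds without boundary lie in a fixed ball and have bounded areas. Then a subsequence converges, as currents, to a current

$$\omega\mapsto\int\langle\omega,\xi\rangle\,d\lambda,$$

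where $\lambda$ is a finite measure and $\xi$ is $\lambda$-a.e. a *simple* unit $p$-vector.

**LEMMA 3.** *Let $M$ be any measure, and let $\mu,\mu'\ll M$. On the set of $M$-null hyperplanes,*

$$\pi_{\mu+\mu'}^{1/p}\ \geq\ \pi_\mu^{1/p}+\pi_{\mu'}^{1/p},\tag{2.1}$$

*in the sense that the densities with respect to any common dominating measure satisfy this almost everywhere.*

*Proof.* Take $V=\mathbb R^{p+1}$ and represent points by unit vectors in a Borel way. For an independent tuple $\mathbf z=(z_1,\dots,z_p)$, let $n(\mathbf z)$ be its unit normal with $\det(n(\mathbf z),z_1,\dots,z_p)>0$. Let $\mathcal N\subset S^p$ be the set of unit normals of $M$-null hyperplanes.

*Step 1: signed measures.* Take measures $\mu_1,\dots,\mu_N\ll M$. For $I=(i_1,\dots,i_p)$ put

$$\tau_I=\int\big(\delta_{n(\mathbf z)}-\delta_{-n(\mathbf z)}\big)\,d\mu_{i_1}(z_1)\cdots d\mu_{i_p}(z_p),$$

where the integral is over independent tuples. We claim that there is a measure on $\mathcal N$ with respect to which all $\tau_I$ have densities of the form

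$$\det\big(a_{i_1}(u),\dots,a_{i_p}(u)\big),\qquad a_1(u),\dots,a_N(u)\in\mathbb R^p.\tag{2.2}$$

Let $\chi_\varepsilon$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[\varepsilon,\infty)$. For $u\in S^p$ put $h_i^\varepsilon(u)=\int\chi_\varepsilon(u\cdot z)\,d\mu_i(z)$. Then $dh^\varepsilon_{i_1}\wedge\dots\wedge dh^\varepsilon_{i_p}$ is the integral over $\mathbf z$ of

$$\prod_l\chi_\varepsilon'(u\cdot z_l)\ d(u\cdot z_1)\wedge\dots\wedge d(u\cdot z_p).\tag{2.3}$$

For dependent $\mathbf z$ this form vanishes. For independent $\mathbf z$, the map $u\mapsto(u\cdot z_l)_l$ is at most two-to-one on $S^p$. The preimages of $0$ are $\pm n(\mathbf z)$, and the Jacobians there are nonzero with opposite signs. Hence (2.3) has total variation at most $2$ and tends weakly to $\delta_{n(\mathbf z)}-\delta_{-n(\mathbf z)}$. By dominated convergence,

$$dh^\varepsilon_{i_1}\wedge\dots\wedge dh^\varepsilon_{i_p}\longrightarrow\tau_I.\tag{2.4}$$

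If $j$ factors in this wedge product are replaced by differentials of coordinates of $u$, the same argument bounds the total variation of the integrand by $2^{j+1}$. So all minors of $u\mapsto(u,h_1^\varepsilon(u),\dots,h_N^\varepsilon(u))$ are bounded in $L^1$, and the graphs have bounded areas. Let $(\xi,\lambda)$ describe a limit current.

If $u_\varepsilon\to u\in\mathcal N$, then $h_i^\varepsilon(u_\varepsilon)\to\mu_i\{z;\ u\cdot z>0\}$. Therefore the support of $\lambda$ has at most one point above each $u\in\mathcal N$. By (2.4), $\tau_I$ is the image of $\langle dh_{i_1}\wedge\dots\wedge dh_{i_p},\xi\rangle\lambda$ under projection to $S^p$. On $\mathcal N$, its density with respect to the image of $\lambda$ is thus a coordinate of a single simple $p$-vector. This proves (2.2).

*Step 2: removing the signs.* Partition $S^p$ into finitely many Borel cells of diameter at most $\eta$. Let $\mu_i$, $i\in J$, be the restrictions of $\mu$ to the cells, and let $\mu_i$, $i\in J'$, be those of $\mu'$, with $J$ and $J'$ disjoint. For $K=J$, $J'$ or $J\cup J'$, put $\rho_K=\sum_{I\in K^p}|\tau_I|$.

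By (2.2), the density of $\rho_K$ on $\mathcal N$ is $p!$ times the volume of the zonotope $\sum_{i\in K}[0,a_i(u)]$. The Brunn–Minkowski inequality gives

$$\rho_{J\cup J'}^{1/p}\geq\rho_J^{1/p}+\rho_{J'}^{1/p}\quad\text{on }\mathcal N.\tag{2.5}$$

There is no cancellation in $\tau_I$ if $n(\mathbf z)$ stays in an open hemisphere on the corresponding product of cells. For any given independent tuple, this holds for the product containing it once $\eta$ is small. By dominated convergence, as $\eta\to0$ the measure $\rho_J$ tends in total variation to $\int(\delta_{n(\mathbf z)}+\delta_{-n(\mathbf z)})\,d\mu^{\otimes p}$, the symmetric lift of $2\pi_\mu$. The corresponding statements hold for $J'$ and $J\cup J'$. Passing to a subsequence along which the densities converge a.e. turns (2.5) into (2.1). ∎

In the equality arguments we write $M_s=(1-s)P+sQ$ and $M=M_{1/2}$. If $0\le T\leq M$, then $aP+bQ+tT$ is a measure whenever $(a,b,t)$ lies in the open convex cone $\Gamma=\{|t|<\min(a,b)\}$.

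**LEMMA 4.** *Let $f(a,b,t)$ be a polynomial that is nonnegative on $\Gamma$, with $f^{1/m}$ concave on $\Gamma$ for some $m\geq1$. If $f(1-s,s,0)$ does not depend on $s$, then neither does $\partial_tf(1-s,s,0)$.*

*Proof.* It suffices to consider $0<s<1$. If the constant value is $0$, then $f$ has a minimum at these points and its gradient vanishes. Otherwise $f^{1/m}$ is differentiable along the segment. Its tangent plane at one point of the segment lies above its graph and touches it along the whole segment. So the gradient is constant there. ∎

The equality case will tell us that $P$ and $Q$ have the same projection from almost every one of their own non-atoms. The next lemma shows that this is enough. The truncation in its proof follows an idea of Simons (1977), and the last step is a form of Kato's inequality (see Brezis and Ponce 2004).

**LEMMA 5.** *Let $\dim V=3$ and let $M$ be full. Let $\nu\ll M$ be a finite signed measure with $\nu(L)=0$ for every flat $L$. If $\nu_a=0$ for $M$-a.e. point $a$, then $\nu=0$.*

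*Proof.* The measure $\sigma=|\nu|=\nu^++\nu^-$ has no atoms. If it is concentrated on a line, projecting from a suitable point off that line gives $\nu=0$. Assume that it is not.

Let $L_1,L_2,\dots$ be the lines of positive $\sigma$-mass. Put $C_i=L_i\setminus\bigcup_{j\ne i}L_j$, and let $C_0$ be the complement of all these lines. The sets $C_i$ cover all but countably many points, and $\nu(C_i)=0$ for every $i\geq0$.

Call $C_i$ and $C_j$ *partners* if both have positive $\sigma$-mass and either $i\neq j$ or $i=j=0$. Every $C_i$ of positive mass has a partner. For partners, any line through a point of $C_i$ meets $C_j$ in a $\sigma$-null set. Moreover, the line joining distinct points $a\in C_i$ and $b\in C_j$ is $\sigma$-null.

Represent points by unit vectors. Put $d(a,z)=\|a\times z\|$ and $k(a,z)=-\log d(a,z)\geq0$, and let

$$U^\pm(a)=\int k(a,z)\,d\nu^\pm(z).$$

Define $U_N^\pm$ in the same way from $k_N=\min(k,N)$.

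*Step 1: an identity.* Take distinct $a$ and $b$ in partner sets, with $\nu_a=\nu_b=0$. For $z$ off the line $ab$, let $e^{-\alpha}$ and $e^{-\beta}$ be the sines of the angles at $a$ and $b$ in the spherical triangle $abz$. The law of sines gives

$$d(a,b)\,d(a,z)\,e^{-\alpha}=d(a,b)\,d(b,z)\,e^{-\beta}=|\det(a,b,z)|\leq d(a,z)\,d(b,z).$$

Hence $\beta-\alpha=k(a,z)-k(b,z)$ and $\beta\geq k(a,z)-k(a,b)$.

Put $D=\min(\beta,N)-\min(\alpha,N)$. Since $\alpha$ depends only on the line $az$ and $\beta$ only on the line $bz$, we have $\int D\,d\nu=0$. That is,

$$\int D^+d\nu^++\int D^-d\nu^-=\int D^+d\nu^-+\int D^-d\nu^+.\tag{2.6}$$

For any $C>0$ we also have

$$k_N(a,z)\,1\{\alpha\leq C\}-C-k(a,b)\ \leq\ D^+\ \leq\ k_N(a,z).\tag{2.7}$$

The same bounds hold for $D^-$, with $(a,\alpha)$ and $(b,\beta)$ interchanged.

*Step 2: $U^++U^-$ is finite $\sigma$-a.e.* Suppose that it is infinite on a set of positive $\nu^+$-mass; the case of $\nu^-$ is symmetric. Since $\nu^+\perp\nu^-$, the differentiation theorem for measures provides $r_0>0$ and disjoint compact subsets $E^+,E^-$ of partner sets such that:

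- $\nu^\pm(E^\pm)>0$, and $\nu_a=0$ for all $a\in E^+\cup E^-$;
- $U^++U^-=\infty$ on $E^+$;
- $\nu^\mp(B)\leq\frac14\nu^\pm(B)$ for every $d$-ball $B$ with center in $E^\pm$ and radius at most $r_0$.

As $U_N^\pm(a)=\int_0^N\nu^\pm\{d(a,\cdot)<e^{-t}\}\,dt$, it follows that $U_N^\mp\leq\frac14U_N^\pm+O(1)$ on $E^\pm$, uniformly in $N$. In particular $U^+=\infty$ on $E^+$.

Let $\lambda^\pm$ be the normalized restriction of $\nu^\pm$ to $E^\pm$. The lines meeting $E^+$ form a compact family of $\lambda^-$-null sets. If $\alpha>C$, then $b$ lies within distance $e^{-C}$ of the line $az$. So for large $C$ we have $\lambda^-\{b;\ \alpha>C\}\leq\frac12$ for all $a\in E^+$ and $z\ne a$. The symmetric statement holds for $\beta$.

Put $I_N=\int U_N^+d\lambda^++\int U_N^-d\lambda^-$. Integrating (2.6) with respect to $\lambda^+\otimes\lambda^-$ and using (2.7), we find

$$\tfrac12I_N-O(1)\ \leq\ \int U_N^-\,d\lambda^++\int U_N^+\,d\lambda^-\ \leq\ \tfrac14I_N+O(1).$$

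Thus $I_N$ is bounded, which contradicts $U^+=\infty$ on $E^+$.

*Step 3: the potential is constant.* Put $U=U^+-U^-$. By Step 2 and (2.7), we may let $N\to\infty$ in $\int D\,d\nu=0$. This gives $U(a)=U(b)$ for almost all $a$ and $b$ in partner sets. Hence $U$ equals a constant $\gamma$ at $\sigma$-a.e. point.

Lift $\nu$ to an even measure on $S^2$, with half of the mass at each representative. Since $\Delta k(\cdot,z)=1-2\pi(\delta_z+\delta_{-z})$, we have $\Delta U=-4\pi\nu$. Let $R_\varepsilon$ be convolution with a smooth zonal probability kernel of radius $\varepsilon$ and height $O(\varepsilon^{-2})$. It is self-adjoint and commutes with $\Delta$. With $U_\varepsilon=R_\varepsilon U$, integration by parts yields

$$\int\frac{\|\nabla U_\varepsilon\|^2}{1+U_\varepsilon^2}=4\pi\int R_\varepsilon(\arctan U_\varepsilon)\,d\nu.\tag{2.8}$$

At a point $a$ where $U^++U^-$ is finite,

$$|R_\varepsilon(\arctan U_\varepsilon)(a)-\arctan U(a)|\leq\int R_\varepsilon^2\big(|k(\cdot,z)-k(a,z)|\big)(a)\,d\sigma(z).$$

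The integrand tends to zero for $z\ne a$. It is at most $2k(a,z)+O(1)$, as one sees by treating $d(a,z)\geq4\varepsilon$ and $d(a,z)<4\varepsilon$ separately. So the integral tends to zero.

Consequently, the right side of (2.8) tends to $4\pi\arctan(\gamma)\,\nu(V)=0$. Then $\nabla\arctan U_\varepsilon\to0$ in $L^2$. Thus $U$ is constant Lebesgue-a.e., and $\nu=0$. ∎

We can now prove the main proposition of this section.

**PROPOSITION 1.** *If $P\approx Q$ and $\pi^0_P=\pi^0_Q\neq0$, then $P=Q$.*

*Proof.* The two measures have the same atoms. For $p=1$, the measure $\pi_P^0$ is the nonatomic part of $P$, and we are done. We continue by induction, with $p\geq2$.

All $M_s$ have the same masses on flats. Lemma 3 gives $\pi^0_{M_s}\geq\pi^0_P$, and Lemma 2 turns this into equality.

Let $T$ be the restriction of $M$ to a Borel set. At a null hyperplane $H$, the density of $\pi_{aP+bQ+tT}$ with respect to $\pi_M$ is a homogeneous polynomial $f_H(a,b,t)$. Apply Lemma 3 at the rational points of $\Gamma$. This shows that, for a.e. $H$, the function $f_H^{1/p}$ is superadditive and hence concave on $\Gamma$. Also $f_H(1-s,s,0)=1$. By Lemma 4,

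$$\pi(T,P,\dots,P)=\pi(T,Q,\dots,Q)\quad\text{on the null hyperplanes.}$$

Since the Borel set is arbitrary, the same holds with $\delta_z$ in place of $T$, for $M$-a.e. $z$. Let $M'$ be the nonatomic part of $M$. We have shown that $P_z\approx Q_z$ and $\pi^0_{P_z}=\pi^0_{Q_z}$ for $M'$-a.e. $z$.

Next we check that these last measures are nonzero. Take an $M^{\otimes p}$-typical tuple $x_1,\dots,x_p$ spanning a null hyperplane $H$, and an $M'$-typical point $z$, so that $z\notin H$. Let $H_i$ be the span obtained by replacing $x_i$ by $z$. If $H_i$ is not null, then $c(H_i)\not\subset H$, and Lemma 1(ii) shows that $z\in c(H_i)$. If this happened for every $i$, then $z$ would be an intersection of $p$ carriers, because $\bigcap_iH_i=z$. There are only countably many such points. So some $H_i$ is null. By Fubini's theorem and Lemma 2, $\pi^0_{P_z}\neq0$ for $M'$-a.e. $z$.

Put $\nu=P-Q$, so that $\nu\ll M'$. The induction hypothesis gives $\nu_z=0$ for $M'$-a.e. $z$. The measure $M'$ is full, since a set of $M'$-tuples of positive measure spans null hyperplanes.

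Choose an affine chart $\mathbb R^p$ whose hyperplane at infinity is null. Under any linear surjection $\mathbb R^p\to\mathbb R^2$, the images of $M'$ and $\nu$ satisfy the assumptions of Lemma 5. Indeed, preimages of flats are flats, and projection from the image of $z$ factors through projection from $z$. Hence all bivariate marginals of $\nu$ vanish, and $\nu=0$ by the Cramér–Wold theorem. ∎

## 3. PROOF FOR AN ARBITRARY DISTRIBUTION

Proposition 1 assumes that the masses of flats are known. To recover them we use the following theorem of Anari, Oveis Gharan and Vinzant (2021); see also Brändén and Huh (2020). For any finite matroid, the polynomial $\sum_B\prod_{i\in B}w_i$, summed over the bases $B$, is log-concave on the positive orthant. Since it is homogeneous, its $r$th root is concave, where $r$ is the rank.

**PROPOSITION 2.** *Let $P$ and $Q$ be full. If $\pi_P\{H;\ z\notin H\}=\pi_Q\{H;\ z\notin H\}$ for $(P+Q)$-a.e. $z$, then $P\approx Q$.*

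*Proof.* Put $n=p+1$, and let $B(\mu_1,\dots,\mu_n)$ be the product measure of the set of bases of $V$. An exponent denotes a repeated argument, and a point stands for its unit mass.

For a fixed tuple $\mathbf z$ of length $j<n$, the function $\mu\mapsto B(\mathbf z,\mu^{n-j})^{1/(n-j)}$ is concave. For finitely supported measures this is the theorem just quoted, applied in the quotient by $\mathbf z$. The general case follows by sampling from the two measures being compared and using the law of large numbers for $V$-statistics.

Integrating the hypothesis against $P$ and $Q$ gives $B(P,Q^{n-1})=B(P^n)$ and $B(Q,P^{n-1})=B(Q^n)$. So the positive concave function $h(s)=B(M_s^n)^{1/n}$ satisfies

$$h'(0)=\frac{h(1)^n-h(0)^n}{h(0)^{n-1}},\qquad h'(1)=\frac{h(1)^n-h(0)^n}{h(1)^{n-1}}.$$

If $h(1)>h(0)$, then $h'(1)>h(1)-h(0)$, which contradicts concavity. By symmetry, $h(0)=h(1)$. Thus $h'(0)=h'(1)=0$, and $h$ is constant.

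Suppose that $B(\mathbf z,M_s^{n-j})$ does not depend on $s$. By Lemma 4, neither does $B(\mathbf z,T,M_s^{n-j-1})$ for any $0\le T\leq M$. Hence neither does $B(\mathbf z,z',M_s^{n-j-1})$ for $M$-a.e. $z'$. Starting from $j=0$, we reach $j=n-1$. With $\nu=P-Q$, this proves the case $j=n-1$ of the statement

$$\nu(L^c)=0\quad\text{for the span $L$ of $M^{\otimes j}$-a.e. independent $j$-tuple.}\tag{3.1}$$

Now assume (3.1) for $j+1$, where $0\leq j\leq n-2$. For a.e. span $L$ of an independent $j$-tuple and a.e. $z\notin L$, the set $(L+z)\setminus L$ has $\nu$-mass $\gamma:=\nu(L^c)$. Any two such sets are equal or disjoint. If $\gamma\neq0$, finitely many of them cover $L^c$ up to an $M$-null set, and adding their masses shows that there is only one. This is impossible because $M$ is full. Hence (3.1) holds for all $j\le n-1$.

The case $j=0$ gives $\nu(V)=0$. By Lemma 1(i), $\nu$ then vanishes on every carrier of $M$, and therefore on every flat. ∎

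Proposition 1 also assumes that $\pi_P^0\neq0$. This fails, for instance, for a measure on two skew lines in $\mathbb R^3$. We therefore split the nonatomic part of $P$ into pieces to which the proposition applies. For a carrier $F$, put $\mathcal H_F=\{H;\ c(H)=F\}$.

**LEMMA 6.** *Let $P$ be full and not purely atomic. There are carriers $W_1,\dots,W_m$ of dimension at least two, outside whose union $P$ is purely atomic, with the following property. For each $W=W_j$ there is a carrier $F$ with $P(F\cap W)=0$ and $\pi_P(\mathcal H_F)>0$ such that, for every $Q\approx P$:*

(i) *no member of $\mathcal H_F$ contains $W$, and $Q^{\otimes p}$-a.e. tuple spanning a member of $\mathcal H_F$ has exactly $k=\dim W-1$ points in $W$;*

(ii) *the image of $\pi_Q|_{\mathcal H_F}$ under $H\mapsto H\cap W$ is a constant multiple of $\pi^0_{Q|W}$, computed in the space $W$.*

*Proof.* We disregard tuples having a point in a null intersection of two carriers, as they form a null set. Call a tuple *free* if it is independent and has null span. Let $l$ be the largest length for which the free tuples have positive measure. Then $1\leq l\leq p$.

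For a free $l$-tuple with span $\Lambda$, let $\mathcal G$ be the family of nonzero carriers $G$ that contain exactly $\dim G-1$ of its points and satisfy $c(\Lambda+G)=G$. Different members give different flats $\Lambda+G$ of dimension $l+1$. So they meet inside $\Lambda$, and their intersection is null.

For a.e. free $l$-tuple, the members of $\mathcal G$ cover $P$-almost all points. Indeed, for a.e. $z$ we have $z\notin\Lambda$, and $\Lambda+z$ is not null by the maximality of $l$. Its carrier $c(\Lambda+z)$ does not lie in $\Lambda$. By Lemma 1(ii), this carrier contains $z$ and belongs to $\mathcal G$.

At most $l$ members have dimension two or more, since each of them contains a point of the tuple. So there are only countably many possible lists of such members. Fix a list $W_1,\dots,W_m$ that occurs for a set of free tuples of positive measure. The remaining members are atoms, so $P$ is purely atomic outside $\bigcup_jW_j$. The same then holds for any $Q\approx P$.

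Fix $W$ in the list. As $P$ is full, we can add $p-l$ points, with positive measure, that complete $\Lambda+W$ to $V$. Together with the free tuple they span a hyperplane $H\not\supset W$. Choose a carrier $F$ such that $c(H)=F$ for a set of these $p$-tuples of positive measure.

Put $J=\{j;\ W_j\not\subset F\}$, which includes the index of $W$. For $j\in J$ we have $W_j\not\subset H$, so $H\cap W_j=\Lambda\cap W_j$ is null. In particular $P(F\cap W_j)=0$. A typical tuple of this kind has $\dim F$ points in $F$ by Lemma 1(ii), and $\dim W_j-1$ further points in each $W_j$ with $j\in J$. Therefore

$$\dim F+\sum_{j\in J}(\dim W_j-1)\leq p.\tag{3.2}$$

Now take any $Q$-typical tuple spanning some $H\in\mathcal H_F$. At most $\dim F$ of its points lie in $F$. The others are not atoms, because $Q(H\setminus F)=0$, so they lie in flats $W_j$ with $j\in J$. Such a $W_j$ is a carrier not contained in $F$, hence not contained in $H$. It thus holds at most $\dim W_j-1$ of the points. By (3.2), all these bounds are attained. This proves (i).

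For (ii), we may assume by symmetry that the first $k$ points lie in $W$, at the cost of a factor $\binom pk$. They span $K=H\cap W$, which is null. The remaining points span a flat $S$ with $S\oplus W=V$.

Fix any such $S$. If a carrier $G$ is not contained in $S$, its projection to $W$ along $S$ is nonzero. By Lemma 1(ii), $\pi^0_{Q|W}$-almost no $K$ contains that projection, which means that $G\not\subset K+S$. Hence $c(K+S)=c(S)$ for a.e. $K$. So the condition $K+S\in\mathcal H_F$ depends only on $S$, and (ii) follows from Fubini's theorem. ∎

Balanced hyperplanes can have positive probability, as happens for a symmetric distribution with an atom at its center. The next lemma shows that they do not affect the families $\mathcal H_F$ just constructed. Its proof is a continuous relative of the argument of Lovász (1971) for halving lines.

**LEMMA 7.** *In the situation of Lemma 6, suppose that $Q$ is a measure on $\mathbb R^p$. Then $\pi_Q$-almost no member of $\mathcal H_F$ is balanced for $Q$.*

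*Proof.* Let $\mathcal S$ be the set of balanced $H\in\mathcal H_F$ for which $H\cap W$ meets $\mathbb R^p$. Let $\mathcal B$ be the set of tuples with span in $\mathcal S$ and with $x_1,\dots,x_k\in W$. By Lemma 6(i), it suffices to show that $\mathcal B$ is null.

Fix $q\in\mathbb R^p$, and let $o(H)$ be the point of $H\cap W$ nearest to $q$. For a tuple in $\mathcal B$, let $\Sigma$ be the simplex with vertices $x_1,\dots,x_k$, which spans $H\cap W$. Let $s_i$ be the sign of the $i$th barycentric coordinate of $o(H)$. Let $w_i$ be the fraction of the rays from $o(H)$ within $H\cap W$ that meet the facet opposite $x_i$. For $k=1$ put $w_1=1$.

Counting exits and entries of rays gives

$$1\{o(H)\in\Sigma\}=\sum_{i=1}^ks_iw_i,\tag{3.3}$$

provided that no $s_i$ is zero. We show that each term on the right has integral zero over $\mathcal B$.

Let $\Lambda$ be the span of all points other than $x_i$. By Lemma 1(ii) and $Q(F\cap W)=0$, we have $F\subset\Lambda$ a.e. on $\mathcal B$. Using Lemma 6(i), we can thus describe $\mathcal B$, up to a null set, by three conditions:

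- $F\subset\Lambda$;
- for $j\neq i$, the point $x_j$ lies in $W$ iff $j\leq k$;
- $\Lambda+x_i\in\mathcal S$.

Only the last condition involves $x_i$. Fix independent points $x_j$, $j\ne i$, satisfying the first two.

For $x\notin\Lambda$, let $\phi(x)\in\mathbb R/2\pi\mathbb Z$ be the angle of $\hat x$ in the plane $V/\Lambda$. Let $\mu$ be the image of $Q$ under $\phi$, and let $\check\mu$ be its rotation by half a turn. The function

$$g(\phi)=\mu\big((\phi,\phi+\pi)\big)-\mu\big((\phi-\pi,\phi)\big)$$

has bounded variation, with derivative $2(\check\mu-\mu)$.

Let $Z$ be the set of angles whose hyperplane belongs to $\mathcal S$. At these angles $g$ vanishes. It is also continuous there, because $Q(H\setminus\Lambda)\leq Q(H\setminus F)=0$. By the coarea formula, the variation of a function of bounded variation vanishes on the continuity points in any single level set (Ambrosio, Fusco and Pallara 2000, Proposition 3.92). Hence $\mu=\check\mu$ on $Z$.

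With the other points fixed, $w_i$ depends only on $H$. The sign $s_i$ is zero if $o(H)\in\Lambda$. Otherwise it is $1$ or $-1$ according as $\phi(x_i)$ equals $\phi(o(H))$ or its opposite. So $s_iw_i$ is a bounded function of $\phi(x_i)$ that changes sign under half a turn. Its $\mu$-integral over $Z$ is therefore zero.

For each tuple, (3.3) holds for Lebesgue-a.e. $q$. Hence, for a.e. $q$, the tuples in $\mathcal B$ with $o(H)\in\Sigma$ form a null set. But every tuple in $\mathcal B$ has $o(H)\in\Sigma$ for a set of $q$ of positive Lebesgue measure. By Fubini's theorem, $\mathcal B$ is null. ∎

It remains to read the required information from the depth function. A full probability distribution can be multiplied by a constant so that $\pi_P$ has total mass one. This does not change the major sides, and (1.1) becomes $\pi_P\{H;\ \theta\in A(H)\}$.

**LEMMA 8.** *Let $P$ and $Q$ be full measures on $\mathbb R^p$, scaled in this way, with the same majority depth. Then:*

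(i) *the restriction of $\pi_P$ to the hyperplanes unbalanced for $P$ equals the restriction of $\pi_Q$ to those unbalanced for $Q$;*

(ii) *$\pi_P\{H;\ \theta\notin H\}=\pi_Q\{H;\ \theta\notin H\}$ for all $\theta\in\mathbb R^p$.*

*Proof.* Represent an unbalanced hyperplane by the unit vector $u\in S^p$ with $A(H)=\{x;\ u\cdot\hat x\geq0\}$. This turns the unbalanced part of $\pi_P$ into a measure $\kappa_P$ on $S^p$, and

$$mdepth(\theta;P)=\kappa_P\{u;\ u\cdot\hat\theta\geq0\}+\pi_P\{H\text{ balanced};\ \theta\in H\}.\tag{3.4}$$

The measure $\kappa_P$ is singular with respect to its reflection $\check\kappa_P$. It has no mass at $\pm e$, where $e=(1,0,\dots,0)$.

For Lebesgue-a.e. $\theta$, the hyperplanes through $\theta$ form a $\pi_P$-null set. For such $\theta$,

$$2\,mdepth(\theta;P)=\int\operatorname{sign}(u\cdot\hat\theta)\ d\big(\kappa_P+\kappa_P(S^p)\,\delta_e\big)(u).$$

A finite signed measure $\kappa$ on $S^p$ with $\int\operatorname{sign}(u\cdot v)\,d\kappa(u)=0$ for a.e. $v$ is even. This is because the hemispherical transform has nonzero multipliers on all odd spherical harmonics (see Rubin 1999). Since the integral is odd in $v$, it is enough to know it on a hemisphere.

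Hence $\kappa_P-\kappa_Q+\gamma\delta_e$ is even for some constant $\gamma$. Comparing the masses at $\pm e$ gives $\gamma=0$. So $\kappa_P-\check\kappa_P=\kappa_Q-\check\kappa_Q$, and uniqueness of the Jordan decomposition yields $\kappa_P=\kappa_Q$. This proves (i).

The last term of (3.4) is now also the same for $P$ and $Q$, at every $\theta$. Together with (i), this shows that $\pi_P$ and $\pi_Q$ give the same mass to the hyperplanes through $\theta$. Both have total mass one, so (ii) follows. ∎

*Proof of Theorem 1.* First we show that the affine span $E$ of the support of $P$ equals the affine span of the points of positive depth. This is clear for a point mass. For any other purely atomic $P$, each atom lies on a hyperplane of $E$ spanned by atoms, and so has positive depth. If $P$ is not purely atomic, Lemmas 6 and 7, applied in $E$, show that unbalanced hyperplanes have positive probability. The depth is then positive on a set of positive Lebesgue measure in $E$.

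Thus $P$ and $Q$ have the same $E$. If $E$ is a point we are done. Otherwise we work in $E$, so we may assume that both measures are full. Scale them as in Lemma 8. It is enough to prove that the scaled measures are equal.

Lemma 8(ii) and Proposition 2 give $P\approx Q$. This settles the case where $P$ is purely atomic.

Otherwise take $W=W_j$ and $F$ from Lemma 6. By Lemma 7, applied to both measures, and Lemma 8(i), the measures $\pi_P$ and $\pi_Q$ agree on $\mathcal H_F$. They are nonzero there. By Lemma 6(ii), $\pi^0_{P|W}$ and $\pi^0_{Q|W}$ are nonzero and proportional, and by Lemma 2 they are equal. Proposition 1 now yields $P|_W=Q|_W$.

This holds for every $W_j$. Outside their union, both measures are purely atomic with the same atoms. Hence $P=Q$. ∎

**COROLLARY 1.** *For distributions that give zero mass to every hyperplane, (1.1) equals the majority depth of Liu and Singh. Within this class, their depth function therefore determines the distribution.*

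*Proof.* The only carriers are $0$ and $V$, so Lemma 6 has $W=V$ and $F=0$. By Lemma 7, the elemental hyperplane is almost surely unbalanced. Exactly one of its closed sides then has probability at least $1/2$, namely $A(H)$. ∎

Theorem 1 becomes false if a balanced hyperplane counts for both of its sides. Consider the data set consisting of the vertices of a regular pentagon and a sixth point $x$ near its center. Each elemental line through $x$ has two data points strictly on either side, so under that rule it counts for every $\theta$. The other elemental lines, and the numbers of data points on their sides, do not change when $x$ moves slightly. This gives a continuum of data sets in general position with the same depth function. Under (1.1), the five balanced lines remain visible and locate $x$.

## 4. ELEMENTAL FITS IN REGRESSION

In the regression part of Struyf and Rousseeuw (1999), a data set is viewed as an arrangement of hyperplanes in parameter space. The vertices of this arrangement are the *elemental fits*, which pass through $p$ observations. Our argument shows that, at the population level, the distribution of the vertices already determines the arrangement.

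**THEOREM 2.** *Let $P$ and $Q$ be Borel probability distributions on $\mathbb R^p$, neither concentrated on a hyperplane. If their elemental hyperplanes have the same law, then $P=Q$.*

*Proof.* Scale both measures as in Lemma 8, so that $\pi_P=\pi_Q$. Proposition 2 gives $P\approx Q$, which settles the purely atomic case. Otherwise, for each $W=W_j$ in Lemma 6, part (ii) of that lemma and Lemma 2 give $\pi^0_{P|W}=\pi^0_{Q|W}\neq0$. By Proposition 1, the measures agree on every $W_j$. They also agree on the remaining atoms. ∎

For $p\geq2$ the assumption cannot be dropped, since all distributions whose support spans a given hyperplane have that hyperplane as their only elemental hyperplane.

Now let $p\geq2$ and write the observations as $(x,y)$ with $x\in\mathbb R^{p-1}$. Suppose that the distribution of $x$ gives zero mass to every affine hyperplane of $\mathbb R^{p-1}$. For $p$ independent observations, the equations

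$$y_i=\theta_1x_{i1}+\dots+\theta_{p-1}x_{i,p-1}+\theta_p,\qquad i=1,\dots,p,$$

then almost surely have a unique solution $\Theta$.

**COROLLARY 2.** *Among distributions whose regressors give zero mass to every affine hyperplane, the law of $\Theta$ determines the joint distribution of $(x,y)$, unless $\Theta$ is almost surely constant.*

*Proof.* The elemental hyperplane is the graph of the fit $\Theta$. A distribution in this class that is concentrated on a hyperplane must be concentrated on a nonvertical one, and then $\Theta$ is constant. In all other cases Theorem 2 applies. ∎

Under these assumptions, the law of the elemental fit thus determines both the distribution of the regressors and the conditional distribution of the response. No regression model, density or moment is needed.
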